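# Finding the Most Sufficient Encoder: Optimal Approximation Factors in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Mei measure a contrastive encoder by its $\mathrm f$-sufficiency, the $\mathrm f$-mutual information between two augmented views that is lost when one view is encoded. We ask whether unlabeled data can identify the most sufficient encoder in a given class of finite-valued encoders. It cannot, and we determine the best factor within which that encoder can be approached. The factor is $4/3$ for the $\chi^2$-divergence, $2$ for the KL-divergence, and infinite for the squared Hellinger distance. If the learner may concatenate $m$ encoders, the $\chi^2$ factor becomes exactly $4m/(4m-1)$, while the other two do not change. The shared-encoder objective behind SimCLR is optimal for KL but not for $\chi^2$. Our optimal $\chi^2$ learner scores encoders against a larger teacher, with sample complexity logarithmic in the size of the class and polynomial in the other parameters. The lower bounds hold even when the learner knows the augmentation and sees the clean samples.

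## 1 Introduction

Contrastive methods such as SimCLR [CKNH20] choose an encoder without labels, by asking that two random augmentations of a sample be recognizable as a pair. Lin and Mei [LM25], extending [OLCM25], explain their success through *approximate sufficiency*. For a convex function $\mathrm f$, the sufficiency $\mathrm{Suff}_{\mathrm f}(T)$ is the information about one view that is lost by applying the encoder $T$ to the other. They bound downstream regression and classification risks in terms of it. For the KL- and $\chi^2$-divergences, they also show that the empirical risk minimizer (ERM) has sufficiency at most of the order of a generalization error plus an approximation error.

The two sides of this last bound measure different things. The approximation error concerns the best similarity score in the model, and can exceed the sufficiency of the best encoder. If sufficiency is the goal, one would like an oracle inequality

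$$
\mathrm{Suff}_{\mathrm f}(\widehat T)\le C\cdot\inf_{T\in\mathcal F}\mathrm{Suff}_{\mathrm f}(T)+\varepsilon, \tag{1}
$$

with a sample size governed by the encoder class $\mathcal F$ and not by the size of the data space. What is the smallest possible $C$, and does contrastive learning attain it?

The three divergences used as examples in [LM25] give three different answers.

| Divergence | Best $C$ | Best $C$ with $m$ concatenated encoders |
|---|---|---|
| $\chi^2$ | $4/3$ | $4m/(4m-1)$ |
| KL, and all powers $1\le\alpha<2$ | $2$ | $2$ |
| Squared Hellinger, and all powers $0<\alpha<1$ | $\infty$ | $\infty$ |

Our contribution has two parts.

1. **Learners.** Using one encoder on both views gives the factor $2$ for KL and for $\chi^2$, and no better. For $\chi^2$ we reach $4m/(4m-1)$ by encoding the second view with a larger teacher built from $\mathcal F$. The gain comes from the conditional independence of augmented views.
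2. **Lower bounds.** No learner improves on the table. The hard instances are topic models in which the augmentation keeps one random word. Among smooth divergences of at most quadratic growth, none has a smaller factor than $\chi^2$.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 gives the learners and the lower bounds. Section 5 contains the extremal examples. Proofs are in the appendices.

## 2 Related work

**Sufficiency and contrastive learning.** Approximate sufficiency was introduced for KL in [OLCM25] and for general $\mathrm f$ in [LM25]. Later work on consistency and approximation [LWYY26, LZYZ26] also takes the optimal score as its benchmark. We use the positive semidefinite operator of a pair of augmented views, which is central to the spectral theory of contrastive learning [HWGM21, JEM23].

**Maximizing information between codes.** Maximizing the mutual information between the codes of two views goes back to [BH92] and underlies invariant information clustering [JHV19]. Exactly sufficient codes preserve every $\mathrm f$-information [XZ25]. Lemma 1 below is the approximate version, and is a direct consequence of the subadditivity of $\Phi$-entropy [LO00, BLM13]. McAllester and Stratos [MS20] show that large mutual information cannot be certified from few samples. Our obstruction is different, since it persists at every sample size with bounded information. Darrin et al. [DFB+24] rank embedders without labels by how well they predict one another on the same input.

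**Optimal approximation factors.** Our formulation follows agnostic density estimation in total variation, where the optimal factor is $3$ for proper and $2$ for improper learners [Yat85, BKM19]. We borrow from those lower bounds the idea of hiding structure behind a random relabeling. Our teacher is chosen by an energy-increment argument of the kind used in regularity lemmas [FK99], and one of its estimators is the regularized dependence measure of [FGSS08].

In contrast with these works, our candidates are encoders with no accompanying density or score, and the benchmark is their own sufficiency. We know of no earlier lower bound on $C$ in (1), and of no learner with $C<2$.

## 3 Agnostic learning of sufficient statistics

Let $x$ be a random sample and let $z,z'$ be two augmented views, which are i.i.d. given $x$. All spaces are standard Borel. Write $\mu$ for the law of $z$, and assume that $(z,z')$ has a density $r$ with respect to $\mu\otimes\mu$.

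Throughout, $\mathrm f:[0,\infty)\to\mathbb R$ is continuous and strictly convex, with $\mathrm f(1)=0$. For maps $S,V$ on the space of views, put

$$
r_{S,V}=\mathbb E_{\mu\otimes\mu}[\,r\mid S(z),V(z')\,],\qquad I_{\mathrm f}(S,V)=\mathbb E_{\mu\otimes\mu}[\mathrm f(r_{S,V})].
$$

Thus $I_{\mathrm f}(S,V)$ is the $\mathrm f$-mutual information between $S(z)$ and $V(z')$. We assume $I_{\mathrm f}(\mathrm{id},\mathrm{id})<\infty$. The sufficiency of [LM25, Definition 1] is

$$
\mathrm{Suff}_{\mathrm f}(T)=I_{\mathrm f}(\mathrm{id},\mathrm{id})-I_{\mathrm f}(T,\mathrm{id}).
$$

Smaller values are better. The choices $(t-1)^2/2$, $t\log t$ and $1-\sqrt t$ give $\chi^2$, KL and squared Hellinger.

Let $\mathcal F$ be a countable class of encoders with values in $[k]$, such as cluster assignments or quantized embeddings. Put $\mathrm{opt}_{\mathrm f}=\inf_{T\in\mathcal F}\mathrm{Suff}_{\mathrm f}(T)$. A *list* $V=(T_1,\dots,T_\ell)\in\mathcal F^\ell$, with repetitions allowed, is identified with the concatenation $z\mapsto(T_1(z),\dots,T_\ell(z))$.

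**Assumption 1 (Bounded ratio of codes).** There is $B\ge1$ such that $r_{V,V}\le B$ for every list $V$.

This is implied by the bound $r\le B$ in [LM25, Assumption 1]. Conditioning shows that it gives $r_{S,V}\le B$ for all lists $S,V$.

**Definition 1 (Optimal factor).** A number $C\ge1$ is *attainable with $m$ encoders* if, for every finite class $\mathcal F$ and all $B,\varepsilon,\delta>0$, there are a sample size $n$ and a possibly randomized learner with the following property. Given $n$ i.i.d. pairs from any model satisfying Assumption 1, the learner returns $\widehat S\in\mathcal F^m$ such that, with probability at least $1-\delta$,

$$
\mathrm{Suff}_{\mathrm f}(\widehat S)\le C\cdot\mathrm{opt}_{\mathrm f}+\varepsilon .
$$

The infimum of the attainable numbers is denoted by $C^\star_{\mathrm f,m}$.

We call $\mathrm f$ *subadditive* if it is twice differentiable on $(0,\infty)$, $\mathrm f''>0$, and $1/\mathrm f''$ is concave.

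**Theorem 1 (Optimal factors).** *For every $m\ge1$:*

- *(a) $C^\star_{\chi^2,m}=4m/(4m-1)$.*
- *(b) If $\mathrm f$ is subadditive and $\mathrm f(t)=o(t^2)$ as $t\to\infty$, then $C^\star_{\mathrm f,m}=2$.*
- *(c) If $\mathrm f(t)=O(t)$ as $t\to\infty$, then $C^\star_{\mathrm f,m}=\infty$.*

The theorem follows from Theorems 2–4 below. The power divergence of order $\alpha$ has $\mathrm f''(t)=t^{\alpha-2}$, so Theorem 1 covers every $\alpha\in(0,2]$.

Some limit on the resolution of the encoders, such as our bound $k$, is necessary. Let a view have two coordinates in $[2M]$, and let the encoders be the coordinate maps. One coordinate is independent uniform noise. The other is uniform on one half of a secret random bisection of $[2M]$, with the half chosen by a fair latent bit. Then $r\le2$, one encoder is exactly sufficient, and the other has sufficiency $(\mathrm f(0)+\mathrm f(2))/2>0$. For fixed $n$ and $M\to\infty$, no value repeats with high probability, so no learner can tell the two apart.

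## 4 Statistical properties of encoder selection

### 4.1 Setup and the shared-encoder estimator

Given $n$ pairs and lists $S,V$, let $\widehat P$ be the empirical law of $(S(z),V(z'))$, and let $\widehat Q$ be the product of its marginals. Define

$$
\widehat I_{\mathrm f}(S,V)=\sum_{s,v:\ \widehat Q(s,v)>0}\widehat Q(s,v)\,\mathrm f\Big(\min\Big\{B,\frac{\widehat P(s,v)}{\widehat Q(s,v)}\Big\}\Big).
$$

Let $\mathcal N_n\le|\mathcal F|$ be the largest number of distinct restrictions of $\mathcal F$ to $n$ points. Sampling errors are expressed through

$$
\eta_\ell=c_0\sqrt{\frac{k^{2\ell}+\ell\log\mathcal N_n+\log(1/\delta)}{n}},
$$

where $c_0$ is a sufficiently large absolute constant. The letter $c$ denotes other absolute constants.

By the variational form in [LM25], minimizing the $\mathrm f$-contrastive loss over all scores of the form $\mathsf S(T(z),T(z'))$ gives $-I_{\mathrm f}(T,T)$. Contrastive learning with a shared encoder, an unrestricted head and large batches therefore corresponds to

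$$
\widehat T_{\rm sh}\in\arg\max_{T\in\mathcal F}\widehat I_{\mathrm f}(T,T).
$$

Its approximation error is $\inf_T\{I_{\mathrm f}(\mathrm{id},\mathrm{id})-I_{\mathrm f}(T,T)\}$. The next lemma compares this with $\mathrm{opt}_{\mathrm f}$.

**Lemma 1 (Encoding both views).** *If $\mathrm f$ is subadditive, every encoder $T$ satisfies*

$$
\mathrm{Suff}_{\mathrm f}(T)\le I_{\mathrm f}(\mathrm{id},\mathrm{id})-I_{\mathrm f}(T,T)\le2\,\mathrm{Suff}_{\mathrm f}(T).
$$

**Theorem 2 (Sufficiency of the shared encoder).** *Let $\mathrm f$ be subadditive, and let $\omega$ be a concave nondecreasing modulus of continuity of $\mathrm f$ on $[0,B]$. Under Assumption 1, with probability at least $1-\delta$,*

$$
\mathrm{Suff}_{\mathrm f}(\widehat T_{\rm sh})\le2\,\mathrm{opt}_{\mathrm f}+4\,\omega(3B\eta_1).
$$

Both statements are proved in Appendix A.2. For KL the last term decays as $n^{-1/2}$ up to logarithms when $\mathcal F$ is finite. For $\chi^2$, Proposition 5 shows that this estimator really can lose a factor $2$.

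### 4.2 Learning with a larger teacher

We now take $\mathrm f(t)=(t-1)^2/2$. The learner uses an empirical dependence measure $\widehat\Gamma(S,V)$, for which we allow two choices.

- **Table estimator.** Set $\widehat\Gamma(S,V)=1+2\widehat I_{\chi^2}(S,V)$.
- **Ridge estimator.** Let $\varphi_V(z)$ stack the one-hot codes of the members of $V$. Let $\widehat\Sigma_V$ and $\widehat K_{SV}$ be the sample means of $\varphi_V(z)\varphi_V(z)^\top$ and $\varphi_S(z)\varphi_V(z')^\top$. Set
$$
\widehat\Gamma(S,V)=\big\|(\widehat\Sigma_S+\lambda \mathrm I)^{-1/2}\,\widehat K_{SV}\,(\widehat\Sigma_V+\lambda \mathrm I)^{-1/2}\big\|_{\rm F}^2 .
$$

Fix $\gamma\in(0,1]$ and put

$$
\rho=1+\frac1{8m^2},\qquad J=\lceil 9m^2\log(1+1/\gamma)\rceil,\qquad \ell=(J+1)(m+1)=O\big(m^3\log(2/\gamma)\big).
$$

**Algorithm 1.**

1. For $j=1,\dots,J+1$, let $V_j$ maximize $\widehat\Gamma(V,V)$ over lists of length $j(m+1)$. Call the maximum $\widehat\Phi_j$.
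2. Let $\hat\jmath\in[J]$ minimize $\widehat\Phi_{j+1}-\rho\widehat\Phi_j$. The *teacher* is $V=V_{\hat\jmath}$.
3. Start from the empty list $S_0$. For $i=1,\dots,m$, obtain $S_i$ by appending to $S_{i-1}$ an encoder $T\in\mathcal F$ that maximizes $\widehat\Gamma((S_{i-1},T),V)$. Return $\widehat S=S_m$.

The maxima exist because $\mathcal F$ has finitely many restrictions to the sample. The teacher is discarded at the end, so for $m=1$ the output is a single member of $\mathcal F$.

**Theorem 3 ($\chi^2$-sufficiency with a teacher).** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

*(a) With the table estimator,*

$$
\mathrm{Suff}_{\chi^2}(\widehat S)\le\frac{4m}{4m-1}\,\mathrm{opt}_{\chi^2}+\gamma\min\{\mathrm{opt}_{\chi^2},B\}+c\,mB^2\eta_\ell .
$$

*(b) With the ridge estimator and $\lambda=\sqrt{\ell\eta_1}\le1/2$,*

$$
\mathrm{Suff}_{\chi^2}(\widehat S)\le\frac{4m}{4m-1}\,\mathrm{opt}_{\chi^2}+\gamma B+c\,(k+m)B\sqrt{\ell\eta_1}.
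$$

Appendix A.3 has the proof. Part (a) gives every factor above $4m/(4m-1)$ at the rate $\sqrt{\log\mathcal N_n/n}$, with $k,m,B,\delta$ fixed. Part (b), with $\gamma=\varepsilon/(2B)$, gives the exact factor from $\mathrm{poly}(k,m,B,1/\varepsilon)\cdot\log(2|\mathcal F|/\delta)$ pairs.

**Where does $4/3$ come from?** Define $R$ on $L^2(\mu)$ by $(Ru)(z)=\mathbb E[u(z')\mid z]$. It is the Hilbert–Schmidt operator with kernel $r$. Conditional independence gives $\mathbb E[u(z)u(z')]=\mathbb E\big[\mathbb E[u(z)\mid x]^2\big]$, so $0\preceq R\preceq\mathrm I$.

Let $\Pi_V$ be conditional expectation given $V$, and set $A_V=R^{1/2}\Pi_VR^{1/2}$. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert–Schmidt inner product and norm. Since $\Pi_SR\,\Pi_V$ has kernel $r_{S,V}$,

$$
1+2I_{\chi^2}(S,V)=\langle A_S,A_V\rangle,\qquad 2\,\mathrm{Suff}_{\chi^2}(S)=\langle R-A_S,R\rangle. \tag{2}
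$$

Suppose there is no sampling error and the teacher $V$ contains all of $\mathcal F$. Let $S\in\mathcal F$ maximize $\langle A_S,A_V\rangle$. Then $R-A_S=E+H$, where $E=A_V-A_S\succeq0$ is the loss that the teacher sees and $H=R-A_V\succeq0$ is hidden from it. For every $T\in\mathcal F$,

$$
\langle A_T-A_S,R\rangle\le\langle A_T-A_S,H\rangle\le\langle E,H\rangle\le\tfrac14\|E+H\|^2\le\tfrac14\langle R-A_S,R\rangle .
$$

By (2), switching to $T$ saves at most a quarter of the sufficiency of $S$. This teacher is too large to estimate from $O(\log|\mathcal F|)$ pairs, and steps 1 and 2 find a short substitute for it.

### 4.3 Lower bounds

A *document* is a finite sequence of words. *Random dropout* returns the word at a uniformly chosen position. This is the augmentation of [LM25, Section 5.2], applied to longer documents. A learner that sees whole documents can generate any number of views itself, so it is at least as strong as the learners of Definition 1.

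**Theorem 4 (Lower bounds in a topic model).** *Let $m\ge1$ and $1\le C<\infty$, and suppose that one of the following holds:*

- *(a) $\mathrm f(t)=O(t^2)$, $\mathrm f$ is twice continuously differentiable near $1$ with $\mathrm f''(1)>0$, and $C<4m/(4m-1)$;*
- *(b) $\mathrm f(t)=o(t^2)$ and $C<2$;*
- *(c) $\mathrm f(t)=O(t)$.*

*Then there are a class of $m+1$ finite-valued encoders and constants $B,\varepsilon>0$ with the following property. For every $n$ and every learner that maps $n$ documents to $\widehat S\in\mathcal F^m$, some document distribution satisfies Assumption 1 under random dropout and has*

$$
\mathbb P\big(\mathrm{Suff}_{\mathrm f}(\widehat S)>C\cdot\mathrm{opt}_{\mathrm f}+\varepsilon\big)\ge\frac1{2(m+1)}.
$$

The proof is in Appendix A.4. Each word carries an attribute that no encoder reads, and one of the encoders predicts this attribute in the other view. We conceal the attribute in the spelling of the word. Repeated words would reveal it, so we add decoy words whose repetitions mask the informative ones.

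The proof also shows that the factors in Theorem 1 are unchanged if Assumption 1 is strengthened to $1/B\le r\le B$.

## 5 Examples

The three propositions in this section are proved in Appendix B.

### 5.1 A shared encoder counts noise twice

Let $x=(\theta_1,\theta_2)$ be independent uniform signs and let $e\in(0,1)$. A view is $(a,\tilde a,b)$, where $a=\theta_1$ and $\tilde a,b$ are conditionally independent signs with means $\sqrt{1-e}\,\theta_1$ and $e^{1/4}\theta_2$. The encoder $T_1=a$ drops a weak feature. The encoder $T_2=(\tilde a,b)$ keeps it but reads the strong feature with noise.

**Proposition 5.** *The pair $(T_1,T_1)$ is the unique maximizer of $I_{\chi^2}(T,T')$ over $T,T'\in\{T_1,T_2\}$. However, $\mathrm{Suff}_{\chi^2}(T_1)/\mathrm{Suff}_{\chi^2}(T_2)=2/(1+e)$.*

The objective charges for the noise once per view, but for the dropped feature only once. Choosing separate encoders from $\mathcal F$ for the two views does not correct this.

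### 5.2 Noisy signs

The next two examples share a format. Let $N=m+1$. There are $N$ finite *base models*, indexed by $i$, each with a latent variable $\theta=(\theta_1,\dots,\theta_N)$ and views $(w_1,\dots,w_N,h)$. The law of $(\theta,w)$ does not depend on $i$, and $w$ is uniform on $[k]^N$. The encoders are $T_j=w_j$, and $T_{-i}$ is the list of all of them except $T_i$.

In the first example the $\theta_j$ are independent uniform signs. In model $i$, the variables $w_1,\dots,w_N,h$ are independent signs given $\theta$, with

$$
\mathbb E[w_j\mid\theta]=s\theta_j,\qquad \mathbb E[h\mid\theta]=s\sqrt{2m-1}\,\theta_i .
$$

**Proposition 6.** *If $\mathrm f$ is twice continuously differentiable near $1$ and $\mathrm f''(1)>0$, then in model $i$,*

$$
\lim_{s\to0}\frac{\mathrm{Suff}_{\mathrm f}(T_{-i})}{\mathrm{Suff}_{\mathrm f}(T_i)}=\frac{4m}{4m-1}.
$$

### 5.3 Points on hidden hyperplanes

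Let $q$ be prime, and let the $\theta_j$ be independent uniform affine maps $\mathbb F_q^d\to\mathbb F_q$. Set $w_j=(u_j,\theta_j(u_j))$ with independent uniform $u_j\in\mathbb F_q^d$. In model $i$, an independent coin sets $h=\theta_i$ with probability $p$ and $h=\bot$ otherwise.

**Proposition 7.** *Under condition (b) or (c) of Theorem 4, there are $q,d,p$ such that $\mathrm{Suff}_{\mathrm f}(T_{-i})>C\cdot\mathrm{Suff}_{\mathrm f}(T_i)$ in model $i$, for every $i$.*

For $d=p=1$, two points on the same random line are nearly independent, although each carries $\log q$ nats about the line. The KL-sufficiencies of $T_i$ and $T_{-i}$ are then $(1+m/q)\log q$ and $2\log q$.

## 6 Conclusion

The choice of divergence determines how closely a learner can approach the most sufficient encoder. For KL, a shared encoder is already optimal, and concatenating a bounded number of encoders does not help in the worst case. For $\chi^2$, a larger teacher and concatenation both help, by exactly computable amounts. For squared Hellinger, no finite factor is possible.

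Several questions remain. Our learners optimize over $\mathcal F$ exactly, and we do not address their running time. We have not determined the factor for powers $\alpha>2$, for guarantees in expectation, or for learners that may return arbitrary codes of a given length.

## A Proofs in Section 4

### A.1 An auxiliary lemma

**Lemma 2 (Uniform estimation).** *Fix $\ell\ge1$. With probability at least $1-\delta$, for all lists $S,V$ of length at most $\ell$, the empirical laws of $(S(z),V(z'))$ and of $(S(z),V(z))$ are within $\eta_\ell$ of the true laws in $\|\cdot\|_1$. On this event, Assumption 1 gives*

$$
|\widehat I_{\mathrm f}(S,V)-I_{\mathrm f}(S,V)|\le2\,\omega(3B\eta_\ell).
$$

*Proof.* For a class of events with $n$-th shatter coefficient $s_n$, the largest deviation between empirical and true probabilities exceeds $t$ with probability at most $8s_ne^{-nt^2/32}$ [DGL96, Theorem 12.5]. The events $\{(S(z),V(z'))\in E\}$ with $S,V\in\mathcal F^\ell$ have $s_n\le2^{k^{2\ell}}\mathcal N_n^{2\ell}$, and so do the events $\{(S(z),V(z))\in E\}$. Shorter lists give marginals of these laws. This proves the first claim.

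For the second, write $\eta=\eta_\ell$. Let $P,Q$ be the population versions of $\widehat P,\widehat Q$. Let $\bar r=P/Q\in[0,B]$, with $\bar r=0$ where $Q=0$, and let $\hat r$ be the clipped empirical ratio. Since $\|\widehat Q-Q\|_1\le2\eta$,

$$
\sum\widehat Q\,|\hat r-\bar r|\le\sum|\widehat P-\widehat Q\bar r|\le\eta+2B\eta\le3B\eta .
$$

Jensen's inequality gives $\sum\widehat Q\,|\mathrm f(\hat r)-\mathrm f(\bar r)|\le\omega(3B\eta)$. Finally, $|\sum(\widehat Q-Q)\mathrm f(\bar r)|\le\min\{\eta,1\}\,\omega(B)\le\omega(B\eta)$ by concavity. ∎

### A.2 Proofs of Lemma 1 and Theorem 2

The first inequality of Lemma 1 is Jensen's inequality. For the second we use the subadditivity of $\Phi$-entropy ([LO00]; [BLM13, Theorem 14.1]). It states that if $\mathrm f$ is subadditive, $X_1,X_2$ are independent, and $Y\ge0$ is a function of them with $Y$ and $\mathrm f(Y)$ integrable, then

$$
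\mathbb E\,\mathrm f(Y)-\mathrm f(\mathbb EY)\le\sum_{j=1}^2\mathbb E\big[\mathrm f(Y)-\mathrm f(\mathbb E[Y\mid X_j])\big].
$$

Under $\mu\otimes\mu$, the views remain independent given $(T(z),T(z'))$. Apply the inequality conditionally, with $Y=r$. The three conditional means are $r_{T,T}$, $r_{\mathrm{id},T}$ and $r_{T,\mathrm{id}}$. Averaging and using the symmetry of $r$ proves Lemma 1.

On the event of Lemma 2 with $\ell=1$, every $T\in\mathcal F$ satisfies

$$
I_{\mathrm f}(\widehat T_{\rm sh},\widehat T_{\rm sh})\ge I_{\mathrm f}(T,T)-4\omega(3B\eta_1).
$$

Apply the first inequality of Lemma 1 to $\widehat T_{\rm sh}$ and the second to $T$. Taking the infimum over $T$ proves Theorem 2. ∎

### A.3 Proof of Theorem 3

We first prove a deterministic statement that covers both estimators. Write $S\subseteq V$ for inclusion of lists as multisets. A family of self-adjoint operators $(A_V)$ is *monotone* if $0\preceq A_S\preceq A_V\preceq R$ whenever $S\subseteq V$. For such a family, define

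$$
\sigma(V)=\langle R-A_V,R\rangle,\qquad \Phi_j=\sup_{V\in\mathcal F^{j(m+1)}}\|A_V\|^2 .
$$

**Proposition 8.** *Suppose $(A_V)$ is monotone and $|\widehat\Gamma(S,V)-\langle A_S,A_V\rangle|\le\xi$ for all lists of length at most $\ell$. Then, for every $T\in\mathcal F$, the output of Algorithm 1 satisfies*

$$
\sigma(\widehat S)\le\frac{4m}{4m-1}\,\sigma(T)+\frac\gamma6\min\{2\sigma(T),\Phi_{J+1}\}+13m\xi .
$$

*Proof.* We repeatedly use that $\langle X,Y\rangle\le\langle X',Y\rangle$ when $X\preceq X'$ and $Y\succeq0$. Write $S=\widehat S$, let $V$ be the teacher, and put $U_0=(S,T)$ and $U=(V,S,T)$. Define

$$
\Delta=A_T-A_S,\qquad H=R-A_U,\qquad E_i=A_{(S_i,T)}-A_{S_i}\quad(1\le i\le m),
$$

and the numbers

$$
d=\min_i\|E_i\|,\quad b=\langle\Delta,H\rangle,\quad g=\|A_U\|^2-\|A_V\|^2,\quad s=\|A_U\|^2-\|A_{U_0}\|^2 .
$$

Monotonicity gives $H\succeq0$, $0\preceq E_i\preceq A_U$ and $\Delta\preceq E_i$. Hence

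$$
b\le\langle E_i,H\rangle\ \text{ for every } i,\qquad\text{and so}\qquad b\le d\,\|H\|. \tag{3}
$$

*Step 1: the advantage of $T$ over $S$.* Let $\phi(W)=\langle A_W,A_U\rangle$. For $W\subseteq U$,

$$
0\le\phi(W)-\langle A_W,A_V\rangle\le\langle A_U+A_V,A_U-A_V\rangle=g .
$$

The greedy choice therefore satisfies $\phi(S_i)\ge\phi((S_{i-1},T))-g-2\xi$. For $i\ge2$ we also have

$$
\phi((S_{i-1},T))-\phi(S_{i-1})=\langle E_{i-1},A_U\rangle\ge\|E_{i-1}\|^2\ge d^2 .
$$

Summing gives $\phi(S)\ge\phi(T)+(m-1)d^2-m(g+2\xi)$. Since $\sigma(S)-\sigma(T)=\phi(T)-\phi(S)+b$,

$$
\sigma(S)-\sigma(T)\le b-(m-1)d^2+m(g+2\xi). \tag{4}
$$

*Step 2: a lower bound on $\sigma(S)$.* Decompose $R-A_S=(E_m+H)+(A_U-A_{U_0})$. Both terms are positive semidefinite. Moreover, $R\succeq E_m+H$ and $R\succeq(A_U+A_{U_0})/2$. With (3), this gives

$$
\sigma(S)\ge\|E_m+H\|^2+s/2\ge d^2+2b+\|H\|^2+s/2. \tag{5}
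$$

Multiply (4) by $4m$ and subtract (5):

$$
(4m-1)\sigma(S)-4m\sigma(T)\le\Big[2(2m-1)b-(2m-1)^2d^2-\|H\|^2\Big]+4m^2g-\frac s2+8m^2\xi. \tag{6}
$$

By (3), the bracket is at most $-\big((2m-1)d-\|H\|\big)^2\le0$.

*Step 3: the choice of teacher.* Put $D_j=\Phi_j-\Phi_1$ and $\nu=\min_{j\le J}(D_{j+1}-\rho D_j)$. We have $|\widehat\Phi_j-\Phi_j|\le\xi$ for $j\le J+1$. The lists $U$ and $U_0$ have lengths $(\hat\jmath+1)(m+1)$ and $m+1$, so

$$
\Phi_{\hat\jmath+1}\ge\|A_U\|^2\ge\|A_V\|^2\ge\Phi_{\hat\jmath}-2\xi,\qquad\|A_{U_0}\|^2\le\Phi_1 .
$$

Thus $g\le D_{\hat\jmath+1}-D_{\hat\jmath}+2\xi$ and $s\ge D_{\hat\jmath}-2\xi$. As $4m^2\rho=4m^2+1/2$,

$$
4m^2g-s/2\le4m^2(D_{\hat\jmath+1}-\rho D_{\hat\jmath})+9m^2\xi\le4m^2\nu+29m^2\xi .
$$

The last step holds because $D_{j+1}-\rho D_j$ and $\Phi_{j+1}-\rho\Phi_j$ differ by a constant, so $\hat\jmath$ minimizes the former up to $2(1+\rho)\xi\le5\xi$.

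Iterating $D_{j+1}\ge\rho D_j+\nu$ from $D_1=0$ yields $D_{J+1}\ge8m^2\nu(\rho^J-1)$. Since $\log\rho\ge1/(9m^2)$, we have $\rho^J-1\ge1/\gamma$. Therefore $4m^2\nu\le\gamma D_{J+1}/2$, and the right side of (6) is at most $\gamma D_{J+1}/2+37m^2\xi$.

Finally, $D_{J+1}\le\Phi_{J+1}$ and

$$
D_{J+1}\le\|R\|^2-\|A_T\|^2=\langle R-A_T,R+A_T\rangle\le2\sigma(T).
$$

Dividing (6) by $4m-1\ge3m$ completes the proof. ∎

**Proof of part (a).** The family $A_V=R^{1/2}\Pi_VR^{1/2}$ is monotone. By (2), $\sigma=2\,\mathrm{Suff}_{\chi^2}$ and $\|A_V\|^2=\mathbb E_{\mu\otimes\mu}[r_{V,V}^2]\le B$. Lemma 2, with $\omega(t)=Bt$, allows $\xi=12B^2\eta_\ell$. Apply Proposition 8 and take the infimum over $T$. ∎

**Proof of part (b).** Let $G_V$ map a vector $w$ to the function $w^\top\varphi_V\in L^2(\mu)$. The population matrices are $\Sigma_V=G_V^*G_V$ and $K_{SV}=G_S^*RG_V$. Define

$$
M_V=G_V(\Sigma_V+\lambda\mathrm I)^{-1}G_V^*=\mathrm I-\lambda(G_VG_V^*+\lambda\mathrm I)^{-1},\qquad A_V=R^{1/2}M_VR^{1/2}.
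$$

The operator $G_VG_V^*=\sum_{T\in V}G_TG_T^*$ increases with $V$, and inversion reverses order, so $M_V$ increases with $V$. Also $0\preceq M_V\preceq\mathrm I$, and the range of $M_V$ consists of functions of $V$. Hence $M_V\preceq\Pi_V$. It follows that $(A_V)$ is monotone, $\sigma\ge2\,\mathrm{Suff}_{\chi^2}$, and

$$
\Gamma(S,V):=\langle A_S,A_V\rangle=\big\|(\Sigma_S+\lambda\mathrm I)^{-1/2}K_{SV}(\Sigma_V+\lambda\mathrm I)^{-1/2}\big\|_{\rm F}^2\le B .
$$

*Bias.* For a single encoder $T$, let $p_t=\mu(T=t)$ and $e_t=\mathbf 1\{T=t\}/\sqrt{p_t}$, omitting values with $p_t=0$. Then $\Pi_T-M_T=\sum_t\frac{\lambda}{p_t+\lambda}e_te_t^*$. Since $R^2\preceq R$, we have $\|Re_t\|_{L^2}^2\le\mathbb E[e_t(z)e_t(z')]\le Bp_t$. Therefore

$$
\sigma(T)-2\,\mathrm{Suff}_{\chi^2}(T)=\sum_t\frac{\lambda}{p_t+\lambda}\|Re_t\|_{L^2}^2\le kB\lambda .
$$

*Sampling error.* Each of $\Sigma_V$ and $K_{SV}$ has at most $\ell^2$ blocks, and each block is the joint probability table of two encoders. By Lemma 2 for lists of length one, their estimation errors have Frobenius norm at most $\ell\eta_1=\lambda^2$.

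Replacing $K_{SV}$ by its estimate thus changes $\sqrt\Gamma$ by at most $\lambda$. Further,

$$
(1-\lambda)(\Sigma_V+\lambda\mathrm I)\preceq\widehat\Sigma_V+\lambda\mathrm I\preceq(1+\lambda)(\Sigma_V+\lambda\mathrm I).
$$

So replacing the two matrices $\Sigma_S,\Sigma_V$ multiplies the criterion by a factor in $[(1+\lambda)^{-2},(1-\lambda)^{-2}]$. As $\lambda\le1/2$, we may take $\xi=cB\lambda$. Proposition 8 and the bias bound give the claim. ∎

### A.4 Proof of Theorem 4

Adding a multiple of $t-1$ to $\mathrm f$ changes no information. Here and in Appendix B we therefore assume $\mathrm f\ge0$.

A word is a pair $(w,y)\in[k]^N\times\mathbb N$, where $y$ is its *spelling*. The encoders are $T_j(w,y)=w_j$.

**Lemma 3 (Concealing the attribute).** *Let $\mathrm f(t)=O(t^2)$, and take $N$ base models in the format of Section 5.2. For every $n$ and $\tau>0$, there are document distributions $P_{i,\pi}$, with $\pi$ in a finite set, such that:*

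1. *Under $P_{i,\pi}$ and random dropout, $w$ is uniform and the sufficiency of every list is within $\tau$ of its value in base model $i$.*
2. *The mixtures $\bar P_i=\mathbb E_\pi[P_{i,\pi}^{\otimes n}]$, with $\pi$ uniform, are within $\tau$ of each other in total variation.*

*Proof.* We choose parameters in the order $\beta,a,b,L$, with $0<b\le a$. Let $\mathcal H$ be a common alphabet for $h$. Put $M=\lceil aL^2\rceil$ and $M'=\lceil bL^2\rceil$, and let

$$
\Lambda=(\mathcal H\times[M])\sqcup[M']
$$

be the set of *labels*. The index $\pi$ is a bijection from $\Lambda$ to $[|\Lambda|]$.

To generate a document, draw a topic $\theta$ and then $L$ words independently, as follows. Draw $(w,h)$ from base model $i$ given $\theta$. With probability $1-\beta$, the label is $(h,j)$ with $j$ uniform on $[M]$. Otherwise the word is a *decoy*, and its label is uniform on $[M']$. The word is $(w,\pi(\text{label}))$.

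*Step 1: sufficiencies.* Let $r^\beta$ be the density ratio of the words at two distinct positions of a document. By Bayes' rule,

$$
r^\beta(z,z')=\sum_\theta\frac{\mathbb P(\theta\mid z)\,\mathbb P(\theta\mid z')}{\mathbb P(\theta)}\le B_0:=\frac1{\min_\theta\mathbb P(\theta)} .
$$

The base ratio obeys the same bound. When neither word is a decoy, $r^\beta$ and $r^\beta_{S,\mathrm{id}}$ equal their base counterparts. The decoy coins are independent of $(w,h)$, so the corresponding informations differ from the base values by at most $2\beta\max_{[0,B_0]}\mathrm f$. Choose $\beta$ to make this at most $\tau/4$.

Random dropout picks the same position twice with probability $1/L$. Its ratio is therefore

$$
r(z,z')=\Big(1-\frac1L\Big)r^\beta(z,z')+\frac{\mathbf 1\{z=z'\}}{L\,\mu(z)} .
$$

The support of $\mu$ has at most $k^N|\Lambda|$ points, so

$$
\limsup_{L\to\infty}\|r-r^\beta\|^2_{L^2(\mu\otimes\mu)}\le k^N(|\mathcal H|+1)\,a .
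$$

Conditional expectation contracts $L^2$, so the same bound holds for $r_{S,\mathrm{id}}-r^\beta_{S,\mathrm{id}}$. By continuity and quadratic growth, there is $K$ such that

$$
|\mathrm f(t)-\mathrm f(t')|\le\tau/8+K(t-t')^2\qquad\text{for all }t\ge0,\ t'\in[0,B_0].
$$

Choose $a$ with $Kk^N(|\mathcal H|+1)a<\tau/8$. For large $L$, each of the two informations in a sufficiency is then within $\tau/2$ of its base value. This proves claim 1.

*Step 2: reduction to coincidences.* Reveal the $n$ topics to the learner. The topics and the $nL$ values of $w$ have the same joint law for every $i$, so we condition on them.

Partition the $nL$ positions according to equality of labels. Since $\pi$ is uniform, the blocks receive uniformly random distinct spellings, whatever $i$ is. It suffices to compare the conditional laws of this partition.

Group the positions into *cells* $v=(\text{document},w)$, discarding values of $w$ that are impossible under the document's topic. Regard each document as the first $L$ terms of an infinite sequence. Almost surely, the size of cell $v$ divided by $L$ tends to some $p_v>0$, with $\sum_vp_v=n$.

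The labels are conditionally independent, and identically distributed within each cell. Two distinct positions in cells $v,v'$ share a label with probability

$$
\frac{(1-\beta)^2\zeta^i_{vv'}}{M}+\frac{\beta^2}{M'},\qquad \zeta^i_{vv'}=\sum_h\mathbb P_i(h\mid v)\,\mathbb P_i(h\mid v')\in[0,1].
$$

Any $j$ given positions share a label with probability $O(L^{-2(j-1)})$. In particular, with probability tending to one, no label occurs three times.

For each unordered pair of cells, possibly equal, let $Y_{vv'}$ count the pairs of positions in these cells that share a label. Given $Y$ and the absence of triples, the partition is uniform among the partial matchings with these counts. Indeed, permutations within cells preserve its law and act transitively on those matchings. It remains to compare the laws of $Y$.

*Step 3: decoys mask the counts.* A joint factorial moment of $Y$ sums, over tuples of distinct pairs of positions, the probability that every pair shares a label. View the pairs as edges of a graph. The probability factorizes over components, and a component with $j$ vertices contributes $O(L^j\cdot L^{-2(j-1)})$ after summing over positions. Only tuples of disjoint pairs survive as $L\to\infty$.

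The factorial moments therefore converge to those of independent Poisson variables with means

$$
\lambda^i_{vv'}=g_{vv'}\Big(\frac{(1-\beta)^2\zeta^i_{vv'}}{a}+\frac{\beta^2}{b}\Big),
$$

where $g_{vv'}=p_vp_{v'}$ for $v\ne v'$ and $g_{vv}=p_v^2/2$. Such convergence of all joint factorial moments implies convergence in law [JLR00, Theorem 6.10]. For integer vectors, this is convergence in total variation.

The Hellinger affinity of two Poisson product laws is $\exp(-\frac12\sum(\sqrt\lambda-\sqrt{\lambda'})^2)$. Squared total variation is at most one minus the squared affinity. Since $\sum g_{vv'}=n^2/2$, the squared distance between the limits for $i$ and $i'$ is at most

$$
\sum_{\{v,v'\}}\Big(\sqrt{\lambda^i_{vv'}}-\sqrt{\lambda^{i'}_{vv'}}\Big)^2\le\sum_{\{v,v'\}}\frac{(g_{vv'}/a)^2}{4g_{vv'}\beta^2/b}=\frac{n^2b}{8a^2\beta^2}.
$$

Choose $b$ to make this less than $\tau^2$. Averaging over the conditioning by bounded convergence, and taking $L$ large, proves claim 2. ∎

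**Completion of the proof.** Propositions 6 and 7 provide base models with $\mathrm{Suff}_{\mathrm f}(T_{-i})>C\cdot\mathrm{Suff}_{\mathrm f}(T_i)$ in model $i$. Choose $\varepsilon>0$ and $0<\tau\le1/(2N)$ such that, in each of them,

$$
\mathrm{Suff}_{\mathrm f}(T_{-i})-\tau>C\big(\mathrm{Suff}_{\mathrm f}(T_i)+\tau\big)+\varepsilon. \tag{7}
$$

Given $n$, apply Lemma 3. Since $w$ is uniform, Assumption 1 holds with $B=k^N$, which does not depend on $n$.

The learner omits at least one of the $N$ encoders. So some $T_i$ is omitted with probability at least $1/N$ under $\bar P_1$, and at least $1/(2N)$ under $\bar P_i$. The latter bound also holds under $P_{i,\pi}^{\otimes n}$ for some $\pi$. When $T_i$ is omitted, $\widehat S$ is a function of $T_{-i}$, so its sufficiency is at least that of $T_{-i}$. Claim 1 of Lemma 3 and (7) finish the proof. ∎

**The variant with $1/B\le r\le B$.** In each base model, replace each view, with a small probability $e$, by an independent draw from its marginal law. The ratio becomes $1+(1-e)^2(r-1)$, which is bounded away from zero. The strict inequality (7) persists for small $e$.

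Now run the construction of Lemma 3, but treat the topic as the sample and a fresh word as a view. The ratio is $r^\beta$, which is bounded above and away from zero independently of $n$. Step 1 controls its sufficiencies. A pair of views can be simulated by the first two words of a document, so claim 2 applies to every learner of Definition 1.

## B Proofs in Section 5

### B.1 Proof of Proposition 5

The quantity $\Gamma=1+2I_{\chi^2}$ is multiplicative over independent blocks. For two uniform signs with correlation $t$, it equals $1+t^2$. Given $a$, the coordinate $\tilde a$ carries no further information. Hence

$$
\Gamma(\mathrm{id},\mathrm{id})=2(1+e),\qquad\Gamma(T_1,\mathrm{id})=2,\qquad\Gamma(T_2,\mathrm{id})=(2-e)(1+e).
$$

The two sufficiencies are $e$ and $e(1+e)/2$. On the other hand, $\Gamma(T_1,T_1)=2$, $\Gamma(T_1,T_2)=2-e$, and

$$
\Gamma(T_2,T_2)=\big(1+(1-e)^2\big)(1+e)=2-e^2+e^3<2 .\qquad∎
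$$

### B.2 Proof of Proposition 6

For $S\in\{\mathrm{id},T_i,T_{-i}\}$, let $a_j=\mathbb E[\theta_j\mid S(z)]$ and $a_j'=\mathbb E[\theta_j\mid z']$. The posteriors of $\theta$ are product laws, so Bayes' rule gives

$$
r_{S,\mathrm{id}}=\prod_j(1+a_ja_j').
$$

Under $\mu\otimes\mu$, the variables $a_j,a_j'$ are independent, centered and uniformly $O(s)$. A Taylor expansion gives

$$
I_{\mathrm f}(S,\mathrm{id})=\frac{\mathrm f''(1)}2\sum_j\mathbb E[a_j^2]\,\mathbb E[a_j'^2]+o(s^4).
$$

The posterior mean of $\theta_j$ given $w_j$ is $sw_j$. With $t=2m-1$, the posterior mean of $\theta_i$ given $(w_i,h)$ is

$$
\frac{s(w_i+\sqrt t\,h)}{1+s^2\sqrt t\,w_ih},
$$

whose second moment is $2ms^2+O(s^4)$. In units of $\mathrm f''(1)s^4/2$, the informations for $S=\mathrm{id},T_i,T_{-i}$ thus tend to $m+4m^2$, $2m$ and $m$. The sufficiencies of $T_i$ and $T_{-i}$ tend to $4m^2-m$ and $4m^2$. ∎

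### B.3 Proof of Proposition 7

Put $D=q^d$ and write $w_j=(u_j,v_j)$. A uniform affine map takes independent uniform values at two distinct points. So the density ratio $\kappa_j$ of $(w_j,w_j')$ equals $1$ if $u_j\ne u_j'$, and $q\mathbf 1\{v_j=v_j'\}$ otherwise. By independence of the blocks,

$$
r=r_*\prod_{j\ne i}\kappa_j,\qquad
r_*=\begin{cases}\kappa_i,&h=h'=\bot,\\ q\,\mathbf 1\{h'(u_i)=v_i\},&h=\bot\ne h',\\ q\,\mathbf 1\{h(u_i')=v_i'\},&h\ne\bot=h',\\ qD\,\mathbf 1\{h=h'\},&h,h'\ne\bot.\end{cases}
$$

Likewise $r_{T_{-i},\mathrm{id}}=\prod_{j\ne i}\kappa_j$. The ratio $r_{T_i,\mathrm{id}}$ equals $\kappa_i$ if $h'=\bot$, and $q\mathbf 1\{h'(u_i)=v_i\}$ otherwise. Define

$$
\psi(q)=\frac{\mathrm f(q)}q+\Big(1-\frac1q\Big)\mathrm f(0),
$$

which is positive by strict convexity.

**Subquadratic growth.** Take $q=2$ and $p=t/D$, with $t$ fixed and $d\to\infty$. Let $F=\max_{[0,2^N]}\mathrm f$. All the $\kappa_j$ equal $1$ outside an event of $\mu\otimes\mu$-probability at most $N/D$. The ratios above are at most $2^N$, except that $r$ may reach $2^ND$ when $h=h'\ne\bot$. That event has $\mu\otimes\mu$-probability $p^2/(2D)$. Consequently,

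$$
I_{\mathrm f}(T_{-i},\mathrm{id})\le\frac{NF}D,\qquad I_{\mathrm f}(T_i,\mathrm{id})\ge p\,\psi(2),
$$

$$
\big|I_{\mathrm f}(\mathrm{id},\mathrm{id})-2p(1-p)\psi(2)\big|\le\frac{NF}D+p^2\Big(\mathrm f(0)+\frac1{2D}\max_{[0,2^ND]}\mathrm f\Big).
$$

The last term is $o(1/D)$, because $\mathrm f$ grows subquadratically. Hence

$$
\liminf_{d\to\infty}D\cdot\mathrm{Suff}_{\mathrm f}(T_{-i})\ge2t\psi(2)-2NF,\qquad\limsup_{d\to\infty}D\cdot\mathrm{Suff}_{\mathrm f}(T_i)\le t\psi(2)+NF .
$$

For any $C<2$, the claim follows by taking $t$ large and then $d$ large.

**Linear growth.** Take $d=p=1$ and let $q\to\infty$ through the primes. Let $a=\lim_{t\to\infty}\mathrm f(t)/t\in[0,\infty)$. Convexity gives $\mathrm f(t)\le\mathrm f(0)+at$, so every $\mathrm f$-information is at most $I_{\max}=\mathrm f(0)+a>0$.

We have $I_{\mathrm f}(T_i,\mathrm{id})=\psi(q)\to I_{\max}$. Thus $I_{\mathrm f}(\mathrm{id},\mathrm{id})\to I_{\max}$ and $\mathrm{Suff}_{\mathrm f}(T_i)\to0$.

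The ratio $r_{T_{-i},\mathrm{id}}$ equals $1$ unless $u_j=u_j'$ for some $j\ne i$. This event has probability at most $m/q$ under both the joint and the product law. Therefore $I_{\mathrm f}(T_{-i},\mathrm{id})\le I_{\max}\,m/q$, and $\mathrm{Suff}_{\mathrm f}(T_{-i})\to I_{\max}$. The claim follows for every finite $C$. ∎
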